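# Sharp Limits on Improving the IBM Test for Network Pairwise Comparison

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given two samples of networks on a common node set, we want to decide whether their Bernoulli probability matrices coincide. Jin, Ke, Luo and Ma (2024) showed that the Interlacing Balance Measure (IBM) attains the optimal phase transition, and left open whether its power can be uniformly improved. We determine how much room is left asymptotically. We work near any bounded-rank baseline, directed or undirected, that satisfies their degree conditions ($\theta_{\max}\to0$, $\|\theta\|\to\infty$). The matrices have rank at most $K$, and separation is measured by their signal-to-noise ratio (SNR).

If one sample consists of a single network, IBM attains the exact minimax power at every SNR, provided $K\to\infty$ and $K\theta_{\max}^4\to0$. For a single pair of networks and any fixed $K$ at least three times the baseline rank, a test that is never worse than IBM must agree with it asymptotically at the baseline. In contrast, for fixed $K$, every higher-order IBM test can be uniformly improved, and so can IBM itself once both samples contain two or more networks. When all non-negligible eigenvalues of the baseline have the same magnitude, we find the best factor by which the SNR can then be multiplied. It lies between $1.84$ and $2.22$.

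## 1 Introduction

Consider $N=N_1+N_2$ independent undirected networks on the same $n$ nodes, with adjacency matrices $A^1,\dots,A^N$. Edges are independent and there are no self-loops. The first $N_1$ networks have Bernoulli probability matrix $\Omega$, and the other $N_2$ have $\widetilde\Omega$. The sample sizes are fixed and $n\to\infty$. The problem is to test
$$H_0:\Omega=\widetilde\Omega\qquad\text{vs.}\qquad H_1:\Omega\ne\widetilde\Omega .$$
The main case is a single pair, $N_1=N_2=1$. The leading example is the Degree-Corrected Mixed-Membership (DCMM) model, $\Omega_{ij}=\theta_i\theta_j\,\pi_i^\top P\pi_j$. Here the $\pi_i$ are membership vectors, and the degree parameters $\theta_i$ may be severely heterogeneous. Directed networks are covered by Remark 1.

Jin, Ke, Luo and Ma (2024), henceforth JKLM, proposed the IBM test, which counts signed quadrilaterals in the difference of the networks. Put $\Delta=\Omega-\widetilde\Omega$ and $\nu=1/N_1+1/N_2$. The behavior of the test is governed by
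$$\mathrm{SNR}=\frac{\operatorname{tr}\Delta^4}{2\nu^2\,(\operatorname{tr}\Omega^4+\operatorname{tr}\widetilde\Omega^4)^{1/2}},\tag{1.1}$$
which for a single pair is their definition. For a fixed number of communities, they proved that IBM is consistent if $\mathrm{SNR}\to\infty$, and that no test is useful in the worst case if $\mathrm{SNR}\to0$.

This leaves open the whole range in which power is neither trivial nor full. Constants matter there: at level $5\%$, doubling an SNR of $1.5$ raises the power from about $44\%$ to about $91\%$. JKLM found in simulations that hexagons sometimes beat quadrilaterals, and their Remark 3 raises the question of a uniform improvement. They also expect the good properties of IBM to extend to several networks per sample. We ask three questions.

1. Can any test guarantee more power than IBM at a given SNR?
2. Can any test be uniformly better than IBM?
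3. Do the answers change when the networks are replicated?

### 1.1 Literature review and our contributions

Existing optimality results for two-sample network testing concern rates. Ghoshdastidar et al. (2020) found minimax separation rates in the Frobenius and operator norms, and showed that Frobenius separation cannot be tested from a single pair. Chatterjee et al. (2023) and Dan (2026) found the sample complexity in entrywise $L_r$ norms. In one-sample problems, Jin, Ke and Luo (2021) proved rate optimality of signed quadrilaterals, and Bangachev and Bresler (2025) compared quadrilaterals with longer cycles at the level of rates. These results do not decide between tests whose SNRs differ by a constant factor.

Exact power is known in several one-sample problems with specified spikes. Following Janson (1995) and Mossel, Neeman and Sly (2015), Banerjee (2018) and Banerjee and Ma (2017) expressed the likelihood ratio of a two-block model through signed cycles of all lengths. Onatski, Moreira and Hallin (2014) and Jung, Chung and Lee (2020) treated Gaussian models with several spikes. These are the closest works in method, and we use their general strategy of reducing to a Gaussian shift. They might suggest that a test using one cycle length must be wasteful. Our problem differs in that the null is unknown and heterogeneous, the spectrum of $\Delta$ is unspecified, and the overlaps between different networks carry information.

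Spreading a signal over many weak components is the classical route to sharp minimax tests (Ingster and Suslina, 2003). Hansen, Ploberger and Tong (2026) study related optimality and rigidity questions for Frobenius tests of covariance matrices. In our problem, spreading alone fails, because the overlaps detect it. The main new step is to cancel the overlaps, and to compute exactly how much of them cannot be cancelled.

Under the conditions of Section 2.1, with $K$ denoting the rank bound, our contributions are the following.

*(1). Exactness.* If $\min(N_1,N_2)=1$, $K\to\infty$ and $K\theta_{\max}^4\to0$, then IBM is exactly minimax at every baseline and every SNR. For a single pair, this holds even against tests that are told the null matrix. For a single pair and a large fixed $K$, the best relative gain at $\mathrm{SNR}=\tau\le cK$ is of order $\tau/K$.

*(2). Uniqueness.* For a single pair and fixed $K$ at least three times the baseline rank, a uniform improvement of IBM can differ from it only on events of vanishing baseline probability. Every higher-order IBM test, on the other hand, is uniformly beaten by a constant factor.

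*(3). Replication.* If $\min(N_1,N_2)\ge2$ and $K$ is fixed, IBM is uniformly beaten at every baseline. We find the best factor for flat baselines, which include all DCMM models with weak communities.

### 1.2 The IBM family of statistics

For symmetric matrices $M,M'$ and $k\ge3$, write
$$\mathrm{Cyc}_k(M)=\sum_{i_1,\dots,i_k\ \text{distinct}}M_{i_1i_2}M_{i_2i_3}\cdots M_{i_ki_1},\qquad \langle M,M'\rangle=\sum_{i\neq j}M_{ij}M'_{ij}.$$
Let $A$ and $\widetilde A$ be the two sample averages. For $m\ge2$, the order-$m$ IBM statistic is $U^{(m)}=\mathrm{Cyc}_{2m}(A-\widetilde A)$. We require all indices to be distinct, whereas JKLM allow some coincidences when $m\ge3$.

If $\min(N_1,N_2)\ge2$, there is also a statistic of order one, which is the U-statistic of Chen and Qin (2010):
$$U^{(1)}=\sum_{t\ne t'}h_{tt'}\langle A^t,A^{t'}\rangle .$$
Here $h_{tt'}=1/[N_j(N_j-1)]$ if both networks are in sample $j$, and $h_{tt'}=-1/(N_1N_2)$ otherwise. Define
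$$w=\nu^2\Big[\frac1{N_1(N_1-1)}+\frac2{N_1N_2}+\frac1{N_2(N_2-1)}\Big]^{-1}\in(1/2,1),\tag{1.2}$$
and set $w=0$ if $\min(N_1,N_2)=1$.

Let $w_1=w$ and $\widehat C_2=\langle A,\widetilde A\rangle$. For $m\ge2$, let $w_m=1$ and $\widehat C_{2m}=[\mathrm{Cyc}_{2m}(A)+\mathrm{Cyc}_{2m}(\widetilde A)]/2$. The standardized statistics are
$$Z_m=\nu^{-m}\,\hat c_m^{1/2}\,U^{(m)},\qquad \hat c_m=\frac{w_m}{4m\,\widehat C_{2m}} .$$
Fix $\alpha\in(0,1)$, let $\Phi$ be the standard normal distribution function, and let $z_\alpha=\Phi^{-1}(1-\alpha)$. The *IBM test* is $\varphi_n^*=1\{Z_2\ge z_\alpha\}$. For a single pair, $Z_2$ is exactly the statistic $\psi_n$ of JKLM.

The intuition for our results is as follows. Suppose the normalized difference has $R$ eigenvalues $\pm x$, with $Rx^4$ held fixed. Cycles of length $k\ge5$ see a signal of at most $Rx^k$, which vanishes as $R\to\infty$. Triangles see nothing, by symmetry. However, the overlaps $\langle A^t,A^{t'}\rangle$ see $Rx^2$, which diverges. If one sample has a single network, this last signal can be erased by adding even weaker components. With replicates in both samples it cannot, and the hardest alternative has $x$ bounded away from zero.

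### 1.3 Content

Section 2 states the lower bounds and the matching tests. Section 3 discusses what remains open. All theorems are proved in the appendix.

## 2 Main results

### 2.1 The parameter classes

We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. A *baseline* is a sequence of symmetric matrices $\Omega_0$, of rank at most a fixed $K_0$, such that for some positive vector $\theta$ and constant $C_0$,
$$0\le\Omega_{0,ij}\le C_0\theta_i\theta_j,\qquad \lambda:=\|\Omega_0\|\ge\|\theta\|^2/C_0,\qquad\theta_{\max}\to0,\qquad\|\theta\|\to\infty .\tag{2.1}$$
Every DCMM model with a fixed number of communities that satisfies the regularity conditions of JKLM is a baseline. For $K\ge K_0$, let
$$\mathcal M_n(K)=\big\{\Omega=\Omega^\top:\ \operatorname{rank}\Omega\le K,\ \ 0\le\Omega_{ij}\le2C_0\theta_i\theta_j,\ \ \|\Omega-\Omega_0\|\le\lambda^{3/4}\big\}.$$

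Working locally strengthens the lower bounds. It does not exclude the pairs of interest: a sequence of such DCMM pairs with bounded SNR has $\|\Delta\|=O(\|\Omega\|^{1/2})$, so it lies in the class with baseline $\Omega$ and vector $\theta+\tilde\theta$. None of our tests uses $\Omega_0$ or $\theta$.

A test is a sequence $\varphi=(\varphi_n)$ of $[0,1]$-valued statistics. It has *level $\alpha$* if $\limsup_n\sup_{\Omega\in\mathcal M_n(K)}\mathbb E_{\Omega,\Omega}\varphi_n\le\alpha$. Its *guaranteed power* is
$$\beta_K(\varphi,\tau)=\liminf_{n\to\infty}\ \inf\big\{\mathbb E_{\Omega,\widetilde\Omega}\,\varphi_n:\ \Omega,\widetilde\Omega\in\mathcal M_n(K),\ \mathrm{SNR}\ge\tau\big\}.$$
We write $\mathbb P_0$ for the law with $\Omega=\widetilde\Omega=\Omega_0$. "Uniformly" means over $\Omega,\widetilde\Omega\in\mathcal M_n(K)$.

**Remark 1.** A directed network is a bipartite undirected network on $n$ citers and $n$ citees, with probability matrix $\left(\begin{smallmatrix}0&\Omega\\\Omega^\top&0\end{smallmatrix}\right)$. All theorems below hold when the baseline and the class consist of such matrices; see Appendix F. For a single pair, $Z_2$ and (1.1) then become the directed statistic $\sqrt2\psi_n$ and the directed SNR of JKLM.

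### 2.2 The power function of IBM

**Theorem 2.1** (*Power of IBM*). Suppose (2.1) holds and $K=K_n$ satisfies $K\theta_{\max}^4\to0$. Then, uniformly,
$$\mathbb E_{\Omega,\widetilde\Omega}\,\varphi_n^*=\Phi(\mathrm{SNR}-z_\alpha)+o(1).$$

**Remark 2.** For homogeneous networks of density $p$, the condition is $Kp^2\to0$. It is no restriction if $p=o(n^{-1/2})$. In general it cannot be relaxed to allow $Kp^2\to\infty$, as the following variant of an averaging argument of Ghoshdastidar et al. (2020) shows.

Take a single pair with $\widetilde\Omega=\Omega_0=p\mathbf 1\mathbf 1^\top$, $K\le n$ and $J=\lfloor(K-1)/2\rfloor$. For $i\le J<j$, put $\Omega_{ij}=\Omega_{ji}=p(1\pm1)$ with independent fair signs, and keep the other entries equal to $p$. The resulting mixture is exactly $\mathbb P_0$. With high probability $\|\Delta\|=O(p\sqrt n)$, so $\Omega\in\mathcal M_n(K)$. Also,
$$\operatorname{tr}\Delta^4\ge\sum_{i\le J}(\Delta^2)_{ii}^2\ge Jn^2p^4/4,$$
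which gives $\mathrm{SNR}\ge cKp^2$. Hence, if $Kp^2\to\infty$, every level-$\alpha$ test has $\beta_K(\varphi,\tau)\le\alpha$ for all $\tau$.

### 2.3 The least favorable configurations

In $\mathbb R^N$, let $e=N^{-1/2}\mathbf 1$. Let $d$ have entries $\nu^{-1/2}/N_1$ on the first sample and $-\nu^{-1/2}/N_2$ on the second. These two vectors are orthonormal, and they span the vectors that are constant on each sample.

A *configuration* is a finite list $X=(x_1,\dots,x_R)$ of vectors in this span, each of norm less than $1$. It is *null* if all $x_a$ are multiples of $e$. Draw independent uniform vectors $\sigma_1,\dots,\sigma_R\in\{\pm1\}^n$. Put $S=\Omega_0/\lambda$ and $S_a=\operatorname{diag}(\sigma_a)\,S\operatorname{diag}(\sigma_a)$, and give network $t$ the probability matrix
$$\Omega^t=\Omega_0+\lambda^{1/2}\sum_{a=1}^Rx_{a,t}\,S_a .\tag{2.2}$$
These matrices lie in $\mathcal M_n((R+1)K_0)$ for large $n$, and they satisfy $H_0$ if $X$ is null. We condition the signs on the event
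$$\mathcal E=\{\|S_aS_b\|\le\lambda^{-1/2}\text{ for all }a\ne b\}.$$
Let $\mathbb P_X$ be the resulting law of the data, and let $L_X=d\mathbb P_X/d\mathbb P_0$. The empty configuration gives $\mathbb P_0$.

Pass to a subsequence along which the $K_0$ eigenvalues of $S$ of largest magnitude converge, say to $\rho_1,\dots,\rho_{K_0}$. Put $s_k=\sum_l\rho_l^k$. Since $S$ has nonnegative entries, $s_k\ge0$. Also $1\le s_{2m}\le K_0$.

Let $\Gamma^X=\sum_ax_ax_a^\top$, and let $\mathrm{off}(\cdot)$ set the diagonal of a matrix to zero. Define $\mu(X)=\sum_{k\ge2}\mu_k(X)$ in the Hilbert space $\bigoplus_{k\ge2}(\mathbb R^N)^{\otimes k}$ by
$$\mu_2(X)=\sqrt{s_2/4}\ \mathrm{off}(\Gamma^X),\qquad\mu_k(X)=\sqrt{s_k/(2k)}\ \sum_ax_a^{\otimes k}\quad(k\ge3).$$
Let $\mathcal H$ be the closed span of all the $\mu_k(X)$. Norms of its elements are Hilbert norms.

**Theorem 2.2** (*Limit experiment*). Suppose (2.1) holds. Then $\mathbb P(\mathcal E)\to1$, and on $\mathcal E$ the SNR of (2.2) converges uniformly to
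$$\tau(X)=\sqrt{s_4/8}\,\sum_a(d^\top x_a)^4 .$$
For any test $\varphi$, along a further subsequence, there are a $[0,1]$-valued variable $\varphi_\infty$ and a linear isometry $G$ from $\mathcal H$ to a space of centered Gaussian variables with the following property. Under $\mathbb P_0$, jointly for any finite set of configurations,
$$(\varphi_n,\ Z_2,\ L_X)\ \xrightarrow{d}\ \big(\varphi_\infty,\ G(d^{\otimes4}),\ \Lambda_X\big),\qquad\Lambda_X=e^{G(\mu(X))-\|\mu(X)\|^2/2}.$$
Moreover, $\mathbb E_0L_X^2$ is bounded, so $\mathbb E_X\varphi_n\to\mathbb E[\varphi_\infty\Lambda_X]$.

**Remark 3.** If the baseline is a DCMM model with $K_0$ communities, then (2.2) is a DCMM model with $(R+1)K_0$ communities. To see this, define a weight vector $q_i\in\mathbb R^{R+1}$ by $q_i(a)=(1+\sigma_{ai})/(2R)$ for $a\le R$, with the remaining mass on the last coordinate. Then $(1,\sigma_{1i},\dots,\sigma_{Ri})^\top=Tq_i$ for a fixed invertible $T$ whose first row consists of ones. Therefore
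$$\Omega^t_{ij}=\theta_i\theta_j(\pi_i\otimes q_i)^\top(P\otimes Q^t)(\pi_j\otimes q_j),$$
where $Q^t=T^\top\operatorname{diag}(1,\lambda^{-1/2}x_{1,t},\dots,\lambda^{-1/2}x_{R,t})\,T=\mathbf 1\mathbf 1^\top+o(1)$.

By Chebyshev's inequality, the new community-balance matrix equals the old one, $\|\theta\|^{-2}\sum_i\theta_i^2\pi_i\pi_i^\top$, tensored with the positive definite matrix $\mathbb E q_1q_1^\top$, up to $o_P(1)$. The balance condition of JKLM can thus be added to $\mathcal E$. So our lower bounds also hold within DCMM, with $K$ counting communities. We do not require pure nodes.

### 2.4 The exact minimax lower bound

**Theorem 2.3** (*Exact minimaxity*). Suppose (2.1) holds, $\min(N_1,N_2)=1$, and $K=K_n\to\infty$, however slowly. Every level-$\alpha$ test satisfies
$$\beta_K(\varphi,\tau)\le\Phi(\tau-z_\alpha)\qquad\text{for all }\tau>0.\tag{2.3}$$
If also $K\theta_{\max}^4\to0$, then IBM attains equality for all $\tau$.

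When $N_1=N_2=1$, (2.3) holds for every test with $\limsup_n\mathbb E_0\varphi_n\le\alpha$. If such a test attains equality at even one $\tau>0$, then $\mathbb E_0|\varphi_n-\varphi_n^*|\to0$.

So for a single pair, knowing the degrees, the memberships and the target SNR does not raise the guaranteed power. The next theorem addresses uniform improvement, and does not need a diverging rank.

**Theorem 2.4** (*Rigidity*). Suppose (2.1) holds, $N_1=N_2=1$, and $K\ge3K_0$ is fixed. Let $\varphi$ be a level-$\alpha$ test such that
$$\liminf_{n\to\infty}\ \inf_{\Omega\ne\widetilde\Omega\in\mathcal M_n(K)}\mathbb E_{\Omega,\widetilde\Omega}(\varphi_n-\varphi_n^*)\ge0 .$$
Then $\mathbb E_0|\varphi_n-\varphi_n^*|\to0$.

**Remark 4.** Such a test has the same limiting power as IBM against every alternative, or mixture of alternatives, that is contiguous to $\mathbb P_0$. In particular, no higher-order IBM test is a uniform improvement, since $Z_m$ and $Z_2$ are asymptotically independent under $\mathbb P_0$. The theorem does allow adding a rejection region of vanishing size. That is power enhancement in the sense of Fan, Liao and Yao (2015), which is very generally available in high dimensions (Kock and Preinerstorfer, 2019).

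A statistician who knows a fixed rank bound can still gain at one target SNR, by losing elsewhere. The gain has the following order.

**Theorem 2.5** (*Fixed rank*). Suppose (2.1) holds and $N_1=N_2=1$. There are $c,C>0$, depending only on $K_0$, such that for fixed $K\ge7K_0$ and $0<\tau\le cK$,
$$\Phi\Big(\tau\sqrt{1+0.9\,\tau/K}-z_\alpha\Big)\ \le\ \sup_{\varphi\text{ of level }\alpha}\beta_K(\varphi,\tau)\ \le\ \Phi\Big(\tau\sqrt{1+C\tau/K}-z_\alpha\Big).$$

### 2.5 Higher orders and replicated networks

Let $c_m=w_m/(4m\operatorname{tr}\Omega_0^{2m})$ and $\mathrm{SNR}_m=\nu^{-m}c_m^{1/2}\operatorname{tr}\Delta^{2m}$. Note that $\mathrm{SNR}_2=(1+o(1))\,\mathrm{SNR}$. By the Cauchy–Schwarz inequality, a signal at order $m$ forces a signal at one of the two neighboring orders. This can be exploited whenever both neighbors exist.

**Theorem 2.6** (*Uniform improvement*). Suppose (2.1) holds and $K$ is fixed. Let $m\ge3$, or let $m=2$ and $\min(N_1,N_2)\ge2$. The test $1\{Z_m\ge z_\alpha\}$ has power $\Phi(\mathrm{SNR}_m-z_\alpha)+o(1)$ uniformly. With $\hat\gamma=(\hat c_{m-1}\hat c_{m+1})^{1/4}\hat c_m^{-1/2}$, the test that rejects when
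$$Z_m+\hat\gamma\,(Z_{m-1}+Z_{m+1})\ge z_\alpha\sqrt{1+2\hat\gamma^2}$$
has level $\alpha$. Uniformly, its power is at least
$$\Phi\Big(\big[1+2\sqrt{w_{m-1}/K_0}\,\big]^{1/2}\,\mathrm{SNR}_m-z_\alpha\Big)-o(1).$$

Together with Theorem 2.3, this gives a dichotomy at every baseline. The SNR of IBM can be uniformly multiplied by a factor greater than one and independent of $K$ if and only if both samples are replicated.

Call a baseline *flat* if $\operatorname{tr}\Omega_0^4\sim\lambda^2\operatorname{tr}\Omega_0^2$, that is, if all limits $\rho_l$ lie in $\{0,\pm1\}$. A directed or undirected DCMM model is flat whenever its second singular value is negligible relative to the first. With $w$ as in (1.2), define $\kappa_*>0$ by
$$\kappa_*^2=\min_{0<u<1}\ \frac{2\,[(w-1)u-\log(1-u)]}{u^2}.\tag{2.4}$$

**Theorem 2.7** (*The sharp factor*). Suppose (2.1) holds, the baseline is flat, and $\min(N_1,N_2)\ge2$.

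1. For every $\kappa<\kappa_*$, some fixed linear combination of finitely many $Z_m$ gives a test with the following property. For every fixed $K$, it has level $\alpha$ and, uniformly, power at least $\Phi(\kappa\,\mathrm{SNR}-z_\alpha)-o(1)$.
2. For every $\kappa>\kappa_*$, there are $K$ and $\tau$ such that every level-$\alpha$ test has $\beta_K(\varphi,\tau)<\Phi(\kappa\tau-z_\alpha)$.

For $N_1=N_2=2$, we have $w=2/3$ and $\kappa_*\approx1.99$. As $w$ goes from $1/2$ to $1$, $\kappa_*$ increases from about $1.850$ to about $2.216$.

## 3 Discussion

With one network in either sample, the quadrilateral count is minimax with the exact constant, provided the rank bound grows within the range $K\theta_{\max}^4\to0$. Replicating both samples makes $\operatorname{tr}\Delta^2$ estimable. The quadrilateral count then loses a factor of about two at flat baselines.

Several questions remain open. For replicated networks at a non-flat baseline, Theorem 2.6 shows that the best factor exceeds one, but does not identify it. Theorem 2.5 gives the order of the gain from a rank bound, but not its constant. Our configurations use mixed memberships, so the dependence on $K$ may be different when all nodes are pure. Finally, the results are asymptotic and do not cover dense networks.

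## Appendix A. Lemmas on cycle sums

Constants $C$ do not depend on $n$. By (2.1), $\lambda\asymp\|\theta\|^2$. We prove uniform statements along arbitrary sequences of parameters, passing to subsequences when needed. In particular, we assume that the limits $\rho_l$ exist.

Call a symmetric matrix $M$ *dominated* if $|M_{ij}|\le C\theta_i\theta_j$. Then $\|M\|_F\le C\lambda$, and each row has squared norm at most $C\theta_{\max}^2\lambda$. If $M$ and $M'$ are dominated and $\|M-M'\|=o(\lambda)$, then for $k\ge3$ telescoping gives
$$|\operatorname{tr}M^k-\operatorname{tr}M'^k|\le C\|M-M'\|\lambda^{k-1}=o(\lambda^k).\tag{A.1}$$

**Lemma A.1.** Let $M$ be dominated and $k\ge3$. Let $W$ be symmetric, with independent centered entries above the diagonal and $\mathbb EW_{ij}^2\le C\theta_i\theta_j$. Then

(a) $|\mathrm{Cyc}_k(M)-\operatorname{tr}M^k|\le C\theta_{\max}^2\lambda\|M\|_F^{k-2}$;

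(b) $\mathbb E[\mathrm{Cyc}_k(M+W)-\mathrm{Cyc}_k(M)-\mathrm{Cyc}_k(W)]^2\le C\theta_{\max}^2\lambda^2(\lambda+\|M\|^2)^{k-2}$.

*Proof.* (a) A closed walk with a repeated node splits at that node into closed walks of lengths $a\ge1$ and $b\ge2$, where $a+b=k$. Let $|M|$ be the entrywise absolute value. The difference is at most
$$C\sum_{a+b=k,\ a\ge1,\ b\ge2}\max_i(|M|^a)_{ii}\ \operatorname{tr}|M|^b .$$
We have $\operatorname{tr}|M|^b\le\|M\|_F^b$. For $a\ge2$, the row bound gives $(|M|^a)_{ii}\le C\theta_{\max}^2\lambda\|M\|_F^{a-2}$. For $a=1$, use $|M_{ii}|\le C\theta_{\max}^2$ and $\|M\|_F\le C\lambda$.

(b) Expand the product, and fix a term in which $j$ of the $k$ edges carry $W$, where $1\le j\le k-1$. These edges form $r\ge1$ paths. The remaining edges form $r$ paths, of lengths $l_1,\dots,l_r$ with sum $k-j$.

Write the term as $\sum_{\mathbf i}c(\mathbf i)\prod W$, where $\mathbf i$ lists the distinct nodes on the $W$-paths. Each monomial is orthogonal to all but at most $k!$ of the others. So the second moment is at most $C\sum_{\mathbf i}c(\mathbf i)^2\prod\mathbb EW^2$.

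To bound $c(\mathbf i)$, we encode distinctness by random signs, in the spirit of Pisier (2000). With independent uniform sign vectors $\epsilon^{ab}$,
$$1\{i_1,\dots,i_k\text{ distinct}\}=\prod_{a<b}\big(1-\mathbb E\,\epsilon^{ab}_{i_a}\epsilon^{ab}_{i_b}\big).$$
The right side is a signed sum of boundedly many terms $\mathbb E\prod_a\eta^a_{i_a}$, where each $\eta^a$ is a random sign vector. Sum over the interior nodes of the $M$-paths and apply Jensen's inequality. Then $c(\mathbf i)^2$ is at most a constant times a sum of boundedly many terms
$$\mathbb E\prod_{g=1}^r(M_g)_{a_gb_g}^2 .$$
Here $a_g,b_g$ are the end nodes of the $g$-th $M$-path, and $M_g$ is a product of $l_g$ copies of $M$ separated by diagonal sign matrices. In particular, $\|M_g\|_F\le C\lambda\|M\|^{l_g-1}$.

In $\prod\mathbb EW^2$, each of the $2r$ end nodes contributes at most $\theta_{\max}$. Each of the $j-r$ interior nodes contributes $\theta_i^2$, which sums to $O(\lambda)$. The second moment is therefore at most
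$$C\theta_{\max}^{2r}\lambda^{j+r}\|M\|^{2(k-j-r)}.$$
Since $2\le j+r\le k$, the claim follows. ∎

From now on, $W^t=A^t-\mathbb EA^t$, and $W_v=\sum_tv_tW^t$ for $v\in\mathbb R^N$. Off the diagonal, $A-\widetilde A=\Delta+\sqrt\nu\,W_d$.

**Lemma A.2.** Along any sequence $\Omega,\widetilde\Omega\in\mathcal M_n(K)$, the variables $\lambda^{-k/2}\mathrm{Cyc}_k(W_v)$, for $k\ge3$ and $v\in\mathbb R^N$, are jointly asymptotically centered Gaussian. The limiting covariance between $(k,v)$ and $(k',v')$ is $2ks_k(v^\top v')^k1\{k=k'\}$. If $K$ is fixed, the overlaps $\lambda^{-1}\langle W^t,W^{t'}\rangle$, $t<t'$, converge jointly with them to independent $N(0,2s_2)$ variables, independent of the cycle limits.

*Proof.* Expand a mixed moment of total degree $D$ in the entries of the $W^t$. To each term attach a multigraph $H$. A node pair is a double edge if an overlap factor uses it, and a single edge if only cycle factors use it. Let $H$ have $n_H$ nodes and $e_H$ edges, counted with multiplicity.

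The expectation factorizes over node pairs. It vanishes if a single edge carries degree one, or if a double edge carries degree at most three. So nonzero terms have $e_H\le D/2$. Every node of $H$ has degree at least two, so $n_H\le e_H$.

The entries are bounded, $\mathbb E|W^t_{ij}|\le C\theta_i\theta_j$, and different networks are independent. Hence the terms of a given shape contribute at most
$$C\prod_{a\in H}\sum_i\theta_i^{\deg a}\le C\lambda^{n_H}\theta_{\max}^{2(e_H-n_H)} .$$
After division by $\lambda^{D/2}$, only shapes with $n_H=e_H=D/2$ survive. Such an $H$ is 2-regular. Each component is either a cycle traced by exactly two cycle factors, or a double edge used by exactly two overlap factors. By the same bound, allowing different components to share nodes changes the sum by $o(\lambda^{D/2})$. Thus the moments satisfy Wick's formula in the limit.

It remains to find the covariances. Cycle sums of different lengths are orthogonal to each other and to the overlaps, and distinct overlaps are orthogonal. For equal lengths, the covariance is $2k\,\mathrm{Cyc}_k(\Sigma)$, where $\Sigma_{ij}=\mathrm{Cov}(W_{v,ij},W_{v',ij})$. This matrix is dominated, and
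$$\|\Sigma-(v^\top v')\Omega_0\|\le C(\lambda^{3/4}+\theta_{\max}^2\lambda).$$
Lemma A.1(a) and (A.1) give the stated limit. For fixed $K$, both $\Omega$ and $\widetilde\Omega$ are within $o(\lambda)$ of $\Omega_0$ in Frobenius norm. An overlap then has variance $(2+o(1))\operatorname{tr}\Omega_0^2$. ∎

Applying these lemmas with $M=\Omega$ and $M=\widetilde\Omega$, and using (A.1), we get
$$\hat c_m/c_m\xrightarrow{p}1\qquad(m\ge2).\tag{A.2}$$
For fixed $K$ this also holds for $m=1$, because $\widehat C_2$ has mean $(1+o(1))\operatorname{tr}\Omega_0^2$ and variance $O(\lambda^2)$.

**Lemma A.3.** Let $K$ be fixed. Let $a=(a_m)$ be a finitely supported unit vector with nonnegative entries, with $a_1=0$ if $\min(N_1,N_2)=1$. Then, uniformly,
$$\mathbb P\Big(\sum_ma_mZ_m\ge z_\alpha\Big)=\Phi\Big(\sum_ma_m\mathrm{SNR}_m-z_\alpha\Big)+o(1).$$
The same holds if the nonzero weights are replaced by consistent estimates.

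*Proof.* Put $b=\|\Delta\|/\sqrt\lambda$, so that $\|\Delta\|_F\le\sqrt{2K\lambda}\,b$. For $m\ge2$, Lemma A.1 gives
$$U^{(m)}=\operatorname{tr}\Delta^{2m}+\nu^m\mathrm{Cyc}_{2m}(W_d)+o_P\big(\lambda^m(1+b)^{2m-2}\big).$$
For $m=1$, direct expansion gives
$$U^{(1)}=\langle\Delta,\Delta\rangle+2\sqrt\nu\,\langle\Delta,W_d\rangle+\sum_{t\ne t'}h_{tt'}\langle W^t,W^{t'}\rangle .$$
The first term is $\operatorname{tr}\Delta^2+O(\theta_{\max}^2\lambda)$, and the second is $O_P(\theta_{\max}\|\Delta\|_F)$. Since $\sum_{t\ne t'}h_{tt'}^2=\nu^2/w$, the third has variance $(1+o(1))\nu^2/c_1$.

If $b$ is bounded, Lemma A.2 and (A.2) show that the variables $Z_m-\mathrm{SNR}_m$ converge to independent standard normals. If $b\to\infty$, then $\operatorname{tr}\Delta^{2m}\ge\lambda^mb^{2m}$ dominates the other terms. In that case every $Z_m$ and every $\mathrm{SNR}_m$ tends to infinity, and both sides of the claim tend to one. ∎

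## Appendix B. Proof of Theorem 2.1

Let $q=\operatorname{tr}\Delta^4/\lambda^2$. Then $\|\Delta\|^2\le\lambda\sqrt q$ and $\|\Delta\|_F^2\le\lambda\sqrt{2Kq}$. By Lemma A.1,
$$\lambda^{-2}U^{(2)}=q+\nu^2\lambda^{-2}\mathrm{Cyc}_4(W_d)+O\big(\theta_{\max}^2\sqrt{Kq}\big)+O_P\big(\theta_{\max}(1+\sqrt q)\big).$$
Both error terms are $o_P(1+q)$. By (A.1), $\mathrm{SNR}=(1+o(1))\,q/(\nu^2\sqrt{8s_4})$. If $q$ is bounded, Lemma A.2 and (A.2) give $Z_2-\mathrm{SNR}\to N(0,1)$ in law. If $q\to\infty$, both $Z_2$ and the SNR tend to infinity. ∎

## Appendix C. Proof of Theorem 2.2

We match the second moment of the likelihood ratio with the part explained by cycles and overlaps, as in Janson (1995) and Banerjee (2018). Conditioning the prior to control a second moment is also a known device; see Perry et al. (2018).

**Step 1: the event $\mathcal E$.** Row $i$ of $S$ has squared norm at most $C\theta_i^2/\lambda$. Hence, for $a\ne b$,
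$$\mathbb E\|S_aS_b\|_F^2=\sum_i\Big(\sum_jS_{ij}^2\Big)^2\le C\theta_{\max}^2/\lambda.\tag{C.1}$$
By Markov's inequality, $\mathbb P(\mathcal E)\to1$. Each $S_a$ has norm one and rank at most $K_0$. So on $\mathcal E$, every product involving two different $S_a$ has trace $o(1)$. For fixed reals $y_a$ and $k\geq 2$, it follows that on $\mathcal E$,
$$\operatorname{tr}\Big(\sum_ay_aS_a\Big)^k\to s_k\sum_ay_a^k,\qquad\limsup_n\Big\|\sum_ay_aS_a\Big\|\le\max_a|y_a| .\tag{C.2}$$
The second statement follows from the first by taking $k$ even and large. Since $\Delta=\sqrt{\nu\lambda}\sum_a(d^\top x_a)S_a$, the SNR converges to $\tau(X)$.

**Step 2: the second moment.** We show that $\mathbb E_0L_X^2\to e^{\|\mu(X)\|^2}$.

Let $\widehat S_{ij}=S_{ij}/(1-\Omega_{0,ij})$ for $i\ne j$, and $\widehat S_{ii}=0$. Then $\|\widehat S-S\|_F\to0$. Let $f^t_{ij}=\sum_ax_{a,t}\sigma_{ai}\sigma_{aj}$. Define $f'^t_{ij}$ and $\mathcal E'$ in the same way from an independent copy $\sigma'$. The Bernoulli likelihood gives
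$$\mathbb E_0L_X^2=\frac{\mathbb E[1_{\mathcal E}1_{\mathcal E'}\,\Pi]}{\mathbb P(\mathcal E)^2},\qquad\Pi=\prod_{i<j}\prod_t\big(1+\widehat S_{ij}f^t_{ij}f'^t_{ij}\big).$$
Since $\sum_{i,j}\widehat S_{ij}^3\to0$, we have $\log\Pi=V_1-V_2+o(1)$, where
$$V_1=\frac12\sum_{a,b}(x_a^\top x_b)\,\xi_{ab}^\top\widehat S\,\xi_{ab},\qquad V_2=\frac12\sum_{i<j}\widehat S_{ij}^2\sum_t(f^t_{ij}f'^t_{ij})^2 .$$
Here $\xi_{ab}$ is the entrywise product of $\sigma_a$ and $\sigma'_b$.

The mean of $V_2$ tends to $(s_2/4)\sum_t(\Gamma^X_{tt})^2$. Terms on disjoint node pairs are independent, so its variance tends to zero by the bound in (C.1).

In $V_1$, we may replace $\xi^\top\widehat S\xi$ by $\xi^\top S\xi-\operatorname{tr}S$, with an $L^2$ error of $O(\|\widehat S-S\|_F)$. Write $S=\sum_l\rho_{l,n}u_lu_l^\top$ with orthonormal $u_l$, so that
$$\xi^\top S\xi-\operatorname{tr}S=\sum_l\rho_{l,n}\big[(u_l^\top\xi)^2-1\big].$$
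Terms with $\rho_l=0$ vanish in $L^1$. If $\rho_l\ne0$, the row bound on $S$ gives $\|u_l\|_\infty\to0$. The vectors $(\xi_{ab,i})_{a,b}$ are bounded, are i.i.d. over $i$, and have mean zero and identity covariance. By Lindeberg's theorem,
$$V_1\xrightarrow{d}V_\infty=\frac12\sum_{a,b,l}(x_a^\top x_b)\rho_l\,(g_{abl}^2-1),$$
where the $g_{abl}$ are independent standard normals. All coefficients $(x_a^\top x_b)\rho_l$ have magnitude less than one, so
$$\log\mathbb Ee^{V_\infty}=\sum_{k\ge2}\frac{s_k}{2k}\sum_{a,b}(x_a^\top x_b)^k .$$
The term $k=2$ equals $(s_2/4)\|\Gamma^X\|_F^2$. Subtracting the limit of $V_2$ leaves exactly $\|\mu(X)\|^2$.

It remains to prove uniform integrability. Since $\Pi\le e^{V_1}$, it suffices to bound $\mathbb E_\sigma e^{pV_1}$ for some $p>1$, uniformly over $\sigma'\in\mathcal E'$. Write
$$V_1=\frac12\sum_a\sigma_a^\top(M_a+E_a)\sigma_a,\qquad M_a=\sum_b(x_a^\top x_b)S'_b,$$
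where $S_b'$ is built from $\sigma'_b$, and $E_a$ is the same sum with $\widehat S-S$ in place of $S$. Given $\sigma'$, the summands over $a$ are independent.

Choose $1<p<q$ with $q\max_a\|x_a\|^2<1$. The positive semidefinite part $M_a^+$ of $M_a$ has bounded rank, and $\limsup_nq\|M_a^+\|<1$ by (C.2). Let $g$ be a standard Gaussian vector. Using $\cosh y\le e^{y^2/2}$,
$$\mathbb Ee^{q\sigma_a^\top M_a\sigma_a/2}\le\mathbb Ee^{\sqrt q\,g^\top(M_a^+)^{1/2}\sigma_a}\le\mathbb Ee^{q\,g^\top M_a^+g/2}=\det(I-qM_a^+)^{-1/2}\le C .$$

Next, $\|E_a\|_F\to0$ and $\operatorname{tr}E_a$ is bounded. The Hanson–Wright inequality (Rudelson and Vershynin, 2013, Theorem 1.1) states that for a uniform sign vector $\sigma$, any matrix $E$ and an absolute constant $c>0$,
$$\mathbb P(|\sigma^\top E\sigma-\operatorname{tr}E|>y)\le2\exp\big(-c\min\{y^2/\|E\|_F^2,\ y/\|E\|\}\big).$$
So each exponential moment of $\sigma_a^\top E_a\sigma_a$ stays bounded. Hölder's inequality completes this step.

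**Step 3: the statistics.** Let $B^t=A^t-\Omega_0$ and $B_v=\sum_tv_tB^t$. Define
$$T_2(X)=\frac1{4\lambda}\sum_{t\ne t'}\Gamma^X_{tt'}\langle B^t,B^{t'}\rangle,\qquad T_k(X)=\frac1{2k\lambda^{k/2}}\sum_a\mathrm{Cyc}_k(B_{x_a})\quad(k\ge3).$$
Under $\mathbb P_0$, Lemma A.2 shows that these converge jointly to Gaussian variables, whose covariances are the inner products of the $\mu_k(X)$. This defines $G$.

For each $k$, all the $T_k(X)$ are fixed linear combinations of finitely many tight statistics, because $\mathrm{Cyc}_k(B_v)$ is a polynomial in $v$. A diagonal argument therefore gives one subsequence along which $\varphi_n$ converges jointly with all of them. Also,
$$Z_2=\mathrm{Cyc}_4(B_d)/(\lambda^2\sqrt{8s_4})+o_P(1)\ \xrightarrow{d}\ G(d^{\otimes4}).$$

Now fix any sequence $\sigma\in\mathcal E$ in (2.2). Off the diagonal, $B_v=\lambda^{1/2}\sum_b(v^\top x_b)S_b+W_v$. The first term is dominated and has Frobenius norm $O(\sqrt\lambda)$. Lemma A.1 and (C.2) give
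$$\lambda^{-k/2}\mathrm{Cyc}_k(B_v)=s_k\sum_b(v^\top x_b)^k+\lambda^{-k/2}\mathrm{Cyc}_k(W_v)+o_P(1).$$
Similarly,
$$\lambda^{-1}\langle B^t,B^{t'}\rangle=s_2\Gamma^X_{tt'}+\lambda^{-1}\langle W^t,W^{t'}\rangle+o_P(1),$$
because the cross terms have variance $O(\theta_{\max}^2/\lambda)$ and the omitted diagonal contributes $O(\theta_{\max}^2)$.

Put $T_{\le m}=\sum_{k\le m}T_k(X)$ and $v_m=\sum_{k\le m}\|\mu_k(X)\|^2$. By Lemma A.2, $T_{\le m}$ converges in law to $N(0,v_m)$ under $\mathbb P_0$, and to $N(v_m,v_m)$ under $\mathbb P_X$.

**Step 4: conclusion.** Let $F(y)=\min\{e^{y-v_m/2},J\}$ for a constant $J$. Then
$$\mathbb E_0[L_X-F(T_{\le m})]^2=\mathbb E_0L_X^2-2\,\mathbb E_XF(T_{\le m})+\mathbb E_0F(T_{\le m})^2 .$$
Let $n\to\infty$ and then $J\to\infty$. By Steps 2 and 3, the right side tends to $e^{\|\mu(X)\|^2}-e^{v_m}$, which tends to zero as $m\to\infty$. So $L_X$ is approximated in $L^2(\mathbb P_0)$ by continuous functions of the $T_k(X)$, and the limits of these functions approximate $\Lambda_X$. The joint convergence follows. ∎

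## Appendix D. Proof of Theorems 2.3–2.5

Let $Y$ be a null configuration, and let $X$ satisfy $\tau(X)>\tau$. Suppose both respect the rank bound. For a level-$\alpha$ test, Theorem 2.2 gives $\mathbb E[\varphi_\infty\Lambda_Y]\le\alpha$ and $\beta_K(\varphi,\tau)\le\mathbb E[\varphi_\infty\Lambda_X]$. The Neyman–Pearson lemma for a Gaussian shift then yields
$$\beta_K(\varphi,\tau)\le\Phi\big(\|\mu(X)-\mu(Y)\|-z_\alpha\big).\tag{D.1}$$
If $Y$ is empty, this uses the level only at $\mathbb P_0$.

The map $\mu$ is additive under concatenation. Write $[v]_R$ for the list of $R$ copies of $v$ and $R$ copies of $-v$. Its odd-order components vanish.

For any $v$ in the span of $d$ and $e$, a *dilution* of $v$ is the list $[v/\sqrt{2J}]_J$, with $J$ large. It adds $vv^\top$ to $\Gamma$, while its components of order $k\ge3$ have total norm $O(1/J)$. Thus a dilution shifts the overlaps and almost nothing else.

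**Lemma D.1.** Let $R\ge1$, $0<u<1$ and $\tau=2Ru\sqrt{s_4/8}$. For every $\eta>0$, there are a configuration $X$ with $\tau(X)\ge\tau$ and a null configuration $Y$ such that
$$\|\mu(X)-\mu(Y)\|^2\le\frac{2\tau^2}{s_4u^2}\Big(ws_2u+\sum_{m\ge2}\frac{s_{2m}u^m}m\Big)+\eta .$$

*Proof.* Start with $[u^{1/4}d]_R$. It has $\Gamma=p\,dd^\top$ with $p=2R\sqrt u$. Its components of order at least three have squared norm $R^2\sum_{m\ge2}s_{2m}u^m/m$.

Consider symmetric $N\times N$ matrices $H$ that take constant values $b_{11},b_{12},b_{22}$ on the blocks defined by the two samples. For such a matrix,
$$d^\top Hd=\frac{b_{11}-2b_{12}+b_{22}}\nu,$$
$$\|\mathrm{off}(H)\|_F^2=N_1(N_1-1)b_{11}^2+2N_1N_2b_{12}^2+N_2(N_2-1)b_{22}^2 .$$
We can choose $H$ with $d^\top Hd=p$ and $\|\mathrm{off}(H)\|_F^2=wp^2$. If both samples are replicated, this is the equality case of the Cauchy–Schwarz inequality. If $N_j=1$, take $b_{jj}=\nu p$ and set the other two values to zero.

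The matrix $H-p\,dd^\top$ has no $dd^\top$ component, so it equals $a(de^\top+ed^\top)+b\,ee^\top$ for some reals $a,b$. For $\epsilon>0$, put $v=\epsilon d+(a/\epsilon)e$ and $c=b-a^2/\epsilon^2$. Write $c_\pm=\max(\pm c,0)$. Form $X$ by appending dilutions of $v$ and of $\sqrt{c_+}\,e$ to the initial list. Let $Y$ be a dilution of $\sqrt{c_-}\,e$. Then
$$\Gamma^X-\Gamma^Y=H+\epsilon^2dd^\top,\qquad\tau(X)\ge\tau .$$
Let $J\to\infty$ and then $\epsilon\to0$. The squared distance tends to
$$\frac{s_2wp^2}{4}+R^2\sum_{m\ge2}\frac{s_{2m}u^m}{m}.$$
Since $p^2=4R^2u$ and $R^2=2\tau^2/(s_4u^2)$, this is the claimed bound. ∎

### D.1 Proof of Theorem 2.3

Here $w=0$. Fix $\tau'>\tau$, and apply Lemma D.1 at $\tau'$ with $R\to\infty$, so that $u\to0$. The bound tends to $\tau'^2+\eta$. Since $K_n\to\infty$, each fixed configuration eventually respects the rank bound. Now (D.1) gives (2.3), on letting $\eta\to0$ and $\tau'\downarrow\tau$. Theorem 2.1 shows that IBM has level $\alpha$ and attains the bound.

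For a single pair, $dd^\top+ee^\top=I_2$. Take $[u^{1/4}d]_R$ together with a dilution of $\sqrt p\,e$. Then $\Gamma=pI_2$, so $\mu_2=0$. Choosing $R$ and then $J$ large, we obtain configurations $X_j$ with
$$\tau(X_j)>\tau,\qquad\mu(X_j)\to\tau d^{\otimes4}.$$
So (2.3) follows from (D.1) with $Y$ empty.

Suppose equality holds at $\tau$. Put $Z=G(d^{\otimes4})$ and $\varphi^*_\infty=1\{Z\ge z_\alpha\}$. Since $\Lambda_{X_j}\to e^{\tau Z-\tau^2/2}$ in $L^1$,
$$\mathbb E[\varphi_\infty e^{\tau Z-\tau^2/2}]\ge\Phi(\tau-z_\alpha)=\mathbb E[\varphi^*_\infty e^{\tau Z-\tau^2/2}].$$
Also $\mathbb E\varphi_\infty\le\alpha=\mathbb E\varphi^*_\infty$. Hence
$$\mathbb E[(\varphi^*_\infty-\varphi_\infty)(e^{\tau Z}-e^{\tau z_\alpha})]\le0 .$$
The integrand is nonnegative, so $\varphi_\infty=\varphi^*_\infty$ almost surely. Thus every subsequence has a further subsequence along which $\mathbb E_0|\varphi_n-\varphi_n^*|\to0$. ∎

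### D.2 Proof of Theorem 2.4

We use only configurations of length at most two, which have rank at most $3K_0$. With $Z$ and $\varphi^*_\infty$ as above, put
$$f(X)=\mathbb E[(\varphi_\infty-\varphi^*_\infty)\Lambda_X].$$
The hypothesis gives $f(X)\ge0$ whenever $\tau(X)>0$. By continuity, $f(X)\ge0$ for null $X$ as well.

If $Y$ is null, then $\mu(Y)$ is orthogonal to $d^{\otimes4}$, so $\mathbb E[\varphi^*_\infty\Lambda_Y]=\alpha$. The level constraint gives $f(Y)\le0$. Therefore $f(Y)=0$ for every null $Y$ of length at most two.

If all vectors in $X$ have norm at most $\epsilon$, then $\|\mu_k(X)\|=O(\epsilon^k)$. Replacing $X$ by $-X$ flips the sign of the odd components. So, in $L^2$,
$$\tfrac12(\Lambda_X+\Lambda_{-X})=1+G(\mu_2)+\tfrac12\big[G(\mu_2)^2-\|\mu_2\|^2\big]+G(\mu_4)+O(\epsilon^5).\tag{D.2}$$

Let $h=\sqrt{s_2/4}\,\mathrm{off}(ee^\top)$. Let $a_0,a_1,a_2,a_3$ be the expectations of $\varphi_\infty-\varphi^*_\infty$ multiplied, respectively, by
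$$1,\qquad G(h),\qquad\tfrac12[G(h)^2-\|h\|^2],\qquad\sqrt{s_4/8}\,G(e^{\otimes4}).$$
Applying (D.2) to $Y=(y_1e,y_2e)$ gives
$$0=a_0+a_1(y_1^2+y_2^2)+a_2(y_1^2+y_2^2)^2+a_3(y_1^4+y_2^4)+O(\|y\|^5).$$
The four polynomials are linearly independent, so all $a_j$ vanish.

Now take $X=(xd)$. Since $\mathrm{off}(dd^\top)=-\mathrm{off}(ee^\top)$, we have $\mu_2(X)=-x^2h$. By (D.2),
$$0\le a_0-a_1x^2+a_2x^4+\sqrt{s_4/8}\;x^4\,\mathbb E[(\varphi_\infty-\varphi^*_\infty)Z]+O(|x|^5).$$
Letting $x\to0$ gives $\mathbb E[(\varphi_\infty-\varphi^*_\infty)Z]\ge0$. Together with $a_0=0$, this yields
$$\mathbb E[(\varphi^*_\infty-\varphi_\infty)(Z-z_\alpha)]\le0 .$$
Again the integrand is nonnegative, so $\varphi_\infty=\varphi^*_\infty$ almost surely. We conclude as in Section D.1. ∎

### D.3 Proof of Theorem 2.5

For the upper bound on the power, let $R=\lfloor(K/K_0-1)/6\rfloor$, so that $R\ge K/(13K_0)$. Take $\tau'\in(\tau,2\tau)$, and define $x,y,y_0>0$ by
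$$2Rx^4\sqrt{s_4/8}=\tau',\qquad y^2=\frac{x^2}{2-\sqrt2},\qquad y_0^2=\sqrt2\,y^2 .$$
If $c$ is small enough, then $x^4\le1/12$, and so $y_0^4\le1/2$. Let $X$ be the concatenation of $[xd]_R$ and $[ye]_{2R}$, and let $Y=[y_0e]_R$. Both have rank at most $(6R+1)K_0\le K$.

We have $\Gamma^X-\Gamma^Y=2Rx^2I_2$, so the components of order two agree. Since $4Ry^4=2Ry_0^4$, the components of order four differ by exactly $\tau'd^{\otimes4}$. The odd components vanish. The remaining components contribute at most
$$CR^2\sum_{m\ge3}y_0^{4m}\le CR^2x^{12}\le C\tau'^3/K$$
to the squared distance. Apply (D.1) and let $\tau'\downarrow\tau$.

For the lower bound, $\operatorname{rank}\Delta\le2K$ implies $(\operatorname{tr}\Delta^6)^2\ge(\operatorname{tr}\Delta^4)^3/(2K)$. Also $\operatorname{tr}\Omega_0^6\le(\operatorname{tr}\Omega_0^4)^{3/2}$. Hence
$$\mathrm{SNR}_3^2\ge\frac{8^{3/2}}{24K}\,\mathrm{SNR}_2^3\ge\frac{0.9}K\,\mathrm{SNR}_2^3 .$$
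Put $b=(0.9\tau^3/K)^{1/2}$, and reject when $\tau Z_2+bZ_3\ge z_\alpha\sqrt{\tau^2+b^2}$. By Lemma A.3, this test has level $\alpha$ and guaranteed power at least $\Phi(\sqrt{\tau^2+b^2}-z_\alpha)$. ∎

## Appendix E. Proof of Theorems 2.6–2.7

### E.1 Proof of Theorem 2.6

The first claim is Lemma A.3. Let $\gamma=(c_{m-1}c_{m+1})^{1/4}c_m^{-1/2}$, so that $\hat\gamma/\gamma\to1$ in probability by (A.2). The Cauchy–Schwarz inequality gives
$$\operatorname{tr}\Delta^{2m-2}\cdot\operatorname{tr}\Delta^{2m+2}\ge(\operatorname{tr}\Delta^{2m})^2 .$$
Therefore $\mathrm{SNR}_{m-1}+\mathrm{SNR}_{m+1}\ge2\gamma\,\mathrm{SNR}_m$. By Lemma A.3, the combined test has level $\alpha$ and power at least $\Phi(\sqrt{1+2\gamma^2}\,\mathrm{SNR}_m-z_\alpha)-o(1)$. Finally,
$$\gamma^2\to\frac{m\sqrt{w_{m-1}}}{\sqrt{m^2-1}}\cdot\frac{s_{2m}}{\sqrt{s_{2m-2}\,s_{2m+2}}}\ge\sqrt{w_{m-1}/K_0},$$
because $1\le s_{2m+2}\le s_{2m}$ and $s_{2m-2}\le K_0$. ∎

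### E.2 Proof of Theorem 2.7

For a flat baseline, all $s_{2m}$ equal a common value $s$. For $M\ge3$, let
$$F_M(u)=\sum_{m=1}^M\frac{w_mu^m}m,\qquad\kappa_M^2=\min_{u>0}\frac{2F_M(u)}{u^2},$$
and let $u_M$ be a minimizer.

We first check that $\kappa_M\uparrow\kappa_*$. The sequence is increasing and bounded by $\kappa_*$. The points $u_M$ lie in the set $\{u:2F_3(u)/u^2\le\kappa_*^2\}$, which is compact in $(0,\infty)$. Any limit point $\bar u$ satisfies $2F_M(\bar u)/\bar u^2\le\lim_j\kappa_j^2$ for every $M$. This forces $\bar u<1$ and $\kappa_*\le\lim_j\kappa_j$.

For part 1, choose $M$ with $\kappa_M>\kappa$, and put $u=u_M$. Use the unit vector of weights
$$a_m=\Big(\frac{w_mu^m}{mF_M(u)}\Big)^{1/2},\qquad1\le m\le M .$$
Let $\delta_j$ be the eigenvalues of $\Delta/\sqrt{\nu\lambda}$. Up to factors $1+o(1)$,
$$\sum_ma_m\mathrm{SNR}_m=\frac{\sum_jF_M(\sqrt u\,\delta_j^2)}{2\sqrt{sF_M(u)}}\ \ge\ \frac{\tfrac12\kappa_M^2u\sum_j\delta_j^4}{\sqrt{2s}\,\kappa_Mu}=\kappa_M\frac{\sum_j\delta_j^4}{\sqrt{8s}}=\kappa_M\,\mathrm{SNR}.$$
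Here we used $F_M(y)\ge\kappa_M^2y^2/2$ for all $y\ge0$, with equality at $y=u$. Lemma A.3 proves part 1.

For part 2, apply Lemma D.1 with $R=1$ and $u$ equal to the minimizer in (2.4). Put $\tau'=2u\sqrt{s/8}$. We obtain $X$ and $Y$ with
$$\tau(X)\ge\tau',\qquad\|\mu(X)-\mu(Y)\|^2\le\kappa_*^2\tau'^2+\eta .$$
Choose $\tau<\tau'$ and $\eta>0$ so that $\kappa_*^2\tau'^2+\eta<\kappa^2\tau^2$. Take $K$ large enough for both configurations, and apply (D.1). ∎

## Appendix F. Directed networks

Use the bipartite representation of Remark 1, with the citer and citee degree parameters stacked into one vector. The construction (2.2) preserves the zeros of $\Omega_0$, so it stays within the bipartite class.

The only change is that the pair joining citer $i$ to citee $i$ is always empty. Lemmas A.1 and A.2 allow entries of zero variance. Deleting these entries from a dominated matrix $M$ changes it by $O(\theta_{\max}\sqrt\lambda)=o(\sqrt\lambda)$ in Frobenius norm. By Hölder's inequality for traces, for $k\ge2$ this changes $\operatorname{tr}M^k$ by
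$$o\big(\lambda^{k/2}+\operatorname{tr}(M^2)^{k/2}\big).$$
This is negligible in each of the limits above, whether the SNR is bounded or diverges. In Step 2 of Appendix C, set the same entries of $\widehat S$ to zero. Then $\|\widehat S-S\|_F\to0$ still holds, and the rest of the argument is unchanged. ∎
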